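# Polarization and mediation under weak, balanced random biases in multipolar opinion dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of the multipolar opinion model of Baković, Ohlin, Como and Tegling indicate that spatially correlated biases polarize a network, while mixed biases are mediated. We determine the size of this effect, up to constant factors, for random biases that are weak, balanced between the options, nonnegatively correlated, and subject to a fourth-moment bound. The result holds on every connected graph, for any number of options and from any interior initial state. The expected time average of a weighted squared distance from the undecided opinion is comparable to the corresponding quantity in a linear Friedkin–Johnsen model with self-consistent stubbornness. So is that of the weighted variance of opinions, provided the population average of the biases is small enough. The constants do not depend on the graph, and convergence is not assumed. On large $d$-dimensional lattices, independent biases of strength $\varepsilon$ leave a variance of order $1$, $1/\log(1/\varepsilon)$ and $\varepsilon$ for $d=1,2,3$. Correlations that decay with exponent $\alpha\in(0,d)$ sustain polarization as $\varepsilon\to0$ exactly when $\alpha<2$.

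## I. Introduction

People with similar preconceptions often live, work and read the news together. Ideological segregation is well documented on social media [1], while contact theory holds that interaction across groups softens prejudice [2]. The same individual biases can therefore have very different collective effects, depending on where in a network they are placed.

Baković, Ohlin, Como and Tegling [3] proposed a model of this phenomenon. Each agent divides its support between $k$ options, filters the opinions of its neighbors through a fixed bias, and normalizes the result. In their simulation on a Watts–Strogatz graph, biases aligned with communities polarized the network, and the same biases placed at random were mediated. This raises a quantitative question. Given the network and the correlations of the biases, how much polarization results? In particular, when can arbitrarily weak biases produce strong disagreement?

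We answer this question for weak biases that favor no option on average. The diversity of the biases acts as a force that pulls opinions toward the undecided state. Its strength is given by a fixed-point equation involving only the graph and the bias covariance. Once this strength is known, a linear model predicts the order of the polarization.

### A. Related work

The analysis in [3] gives conditions satisfied by fixed points, shows that options ranked below the others by all agents are rejected, and treats local stability for two agents and two options. Polarization in large networks is studied there by simulation. We know of no earlier bounds on it for this model. The linear model in our result is that of Friedkin and Johnsen [4], where stubbornness is a given parameter. Dandekar, Goel and Lee [5] prove polarization on two-island networks under a different mechanism, in which an agent's bias depends on its current opinion.

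The dynamics resemble haploid migration–selection models, surveyed in [6], for which global stability results are known with two alleles [7]. The idea that fixed random preferences stabilize coexistence appears in the physics literature on voter models, notably in Borile, Maritan and Muñoz [8]. Klimek and Rosati [9] derive scaling limits for two types under random spatial selection, with a logarithmic renormalization in dimension two. The dimension-dependent response to weak disorder recalls the Imry–Ma argument [10]. Our estimates concern the long-run behavior of the full nonlinear system, with any number of options and on any graph.

The proof uses three known ideas: variational bounds on growth rates [11], [12], the resolvent as an approximate corrector [13], and centering the product of a noise with its own smoothed version, as in work on the Anderson model [14]. We prove the versions needed.

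### B. Contributions and paper outline

Section II states the model and the assumptions on the biases. Section III proves the main result, Theorem 2, which gives matching upper and lower bounds under these assumptions. Section IV evaluates the bounds on lattices, networks of communities and expanders. Section V concludes.

## II. The Model

### A. Notation and Preliminaries

Let $\mathcal G$ be a finite, simple, connected, undirected graph with $n\ge2$ agents. Agent $i$ has neighborhood $\mathcal N_i$ and degree $d_i$. Let $W_{ij}=1/d_i$ for $j\in\mathcal N_i$, and $W_{ij}=0$ otherwise. Put $L=I-W$ and $\pi_i=d_i/\sum_jd_j$. Then $\pi_iW_{ij}$ is symmetric, and $L$ is self-adjoint and positive semidefinite for the weights $\pi$.

On opinions and biases, superscripts denote agents and subscripts denote the $k\ge2$ options. Matrices of size $n\times n$ act on each option separately. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. The undecided opinion is $p=\mathbf 1/k$, and $\Pi=I-\mathbf 1\mathbf 1^\top/k$.

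### B. Model Setup

Each opinion $x^i$ is a probability vector in $\mathbb R^k$. The update rule of [3] is
$$x^i(t+1)=\frac{x^i(t)+r^i\circ\sum_{j\in\mathcal N_i}x^j(t)}{\big\|x^i(t)+r^i\circ\sum_{j\in\mathcal N_i}x^j(t)\big\|_1}.\tag{1}$$
We write the bias vectors as $r^i=\bar r_i(\mathbf 1+b^i)$ with $b^i\perp\mathbf 1$. The scales $\bar r_i\ge1/k$ are deterministic. The examples of [3] have $\bar r_i=1/k$. The vectors $b^i$ are drawn at random once and then kept fixed.

**Assumption 1.** There are $K\ge1$ and $0<\varepsilon\le1/2$ such that, for all agents $a,c,i,j$ and all options $\ell,\ell'$:

1. $|b^i|\le\varepsilon$;
2. $\mathbb E\,b^i(b^j)^\top=C_{ij}\Pi$, where $C_{ij}\ge0$ and $C_{ii}\ge\varepsilon^2/K$;
3. $\operatorname{Cov}(b^a_\ell b^i_{\ell'},\,b^c_\ell b^j_{\ell'})\le K(C_{ac}C_{ij}+C_{aj}C_{ci})$.

The form $C_{ij}\Pi$ expresses balance. It holds whenever the law of the biases is invariant under relabeling the options. Since $(k-1)C_{ij}=\mathbb E\,b^i\cdot b^j$, the matrix $C$ is positive semidefinite and $C_{ij}\le\varepsilon^2$.

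**Example 1.** Partition the agents into groups. Each group independently draws a uniformly random favorite option, with basis vector $\mathbf e$, and its members receive $b^i=\varepsilon(\mathbf e-p)$. Then $C_{ij}=\varepsilon^2/k$ within groups and $C_{ij}=0$ between them. The covariance in item 3 is at most $\varepsilon^4$, and it vanishes unless $C_{ac}C_{ij}+C_{aj}C_{ci}>0$. Thus Assumption 1 holds with $K=k^2$. When all groups are singletons, we speak of *independent biases*.

**Example 2.** Let $k=2$ and $b^i=\varepsilon\xi^i(1,-1)^\top/\sqrt2$, where $\xi$ is any zero-field ferromagnetic Ising model on the agents. This describes two camps with homophily. Assumption 1 holds with $K=1$, by the Griffiths and Lebowitz inequalities [15].

## III. Analysis

### A. The main result

For a positive vector $\lambda\in\mathbb R^n$, let $\Lambda=\operatorname{diag}(\lambda)$ and
$$G=(\Lambda+L)^{-1}=\sum_{t\ge0}\big((I+\Lambda)^{-1}W\big)^t(I+\Lambda)^{-1}.$$
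This matrix is self-adjoint and positive definite for the weights $\pi$. Its entries are nonnegative and nonincreasing in $\lambda$. Moreover $G_{ii}\ge1/(1+\lambda_i)$, and the row sums are at most $1/\min_j\lambda_j$. Hence
$$\frac{C_{ii}}{1+\lambda_i}\le(GC)_{ii}\le\frac{\varepsilon^2}{\min_j\lambda_j}.\tag{2}$$

**Definition 1.** The vector $\lambda$ is *self-consistent* if $\lambda_i/K\le(GC)_{ii}\le K\lambda_i$ for all $i$.

**Proposition 1.** *Under Assumption 1, there is a positive $\lambda$ with $(GC)_{ii}=\lambda_i$ for all $i$.*

*Proof.* Let $a=\varepsilon^2/(2K)$. By (2), the continuous map $\lambda\mapsto(\max\{a,(GC)_{ii}\})_i$ sends $[a,2K]^n$ into itself. It has a fixed point by Brouwer's theorem. If $\lambda_i=a$ at this point, then (2) gives $(GC)_{ii}\ge2a/(1+a)\ge a$. So the maximum equals $(GC)_{ii}$ for every $i$. ∎

Fix any self-consistent $\lambda$ and put $h=Gb$. Equivalently,
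$$h^i=\frac1{1+\lambda_i}(Wh)^i+\frac{\lambda_i}{1+\lambda_i}\,\frac{b^i}{\lambda_i}.$$
This is the Friedkin–Johnsen equilibrium with stubbornness $\lambda_i$ and prejudice $b^i/\lambda_i$. With the weights $w_i=\pi_i\lambda_i/\sum_j\pi_j\lambda_j$, define
$$\kappa=\mathbb E\sum_iw_i|h^i|^2,\qquad \kappa_0=\mathbb E\Big|\sum_iw_ih^i\Big|^2=\frac{\mathbb E|\sum_i\pi_ib^i|^2}{(\sum_i\pi_i\lambda_i)^2}.$$
Both numbers are computed from $W$, $C$ and $\lambda$ by linear algebra. We compare them with the *extremity* and the *polarization* of a state,
$$\operatorname{Ext}(x)=\sum_iw_i|x^i-p|^2,\qquad \operatorname{Pol}(x)=\sum_iw_i\Big|x^i-\sum_jw_jx^j\Big|^2.$$
A *long-run value* of a function $F$ is any limit point of $T^{-1}\sum_{t<T}\mathbb EF(x(t))$ as $T\to\infty$.

**Theorem 2.** *There are $c,\varepsilon_0>0$, depending only on $k$ and $K$, with the following property. Let $\mathcal G$ be any connected graph, let Assumption 1 hold with $\varepsilon\le\varepsilon_0$, and let $\lambda$ be self-consistent. Let all entries of $x(0)$ be positive; they may depend measurably on the biases. Then:*

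*(i) every long-run value of $\operatorname{Ext}$ lies in $[c\kappa,\kappa/c]$;*

*(ii) if $\kappa_0\le c\kappa$, every long-run value of $\operatorname{Pol}$ lies in $[c\kappa,\kappa/c]$.*

**Remark 1.** Some condition on $\kappa_0$ is needed in (ii). If all agents share one favorite, they reach consensus on it [3], which is extreme but not polarized. For fixed $\varepsilon$, Lemma 3 below shows that the condition holds once $\mathbb E|\sum_i\pi_ib^i|^2$ is small enough.

The proof estimates the average normalizing factor in (1) in two ways. It cannot be too small, since no option can grow exponentially forever. A direct computation shows that it decreases when opinions become extreme. The leading terms of the two estimates cancel, and the remainder gives both bounds.

For the rest of this section, constants in $\lesssim$ and $O(\cdot)$ depend only on $k$ and $K$.

### B. The stationary regime

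Fix a long-run value and a sequence of horizons $T$ attaining it. Consider the law of $(b,x(t))$ with $t$ uniform on $\{0,\dots,T-1\}$. By compactness, these laws converge weakly along a subsequence. Since the update is continuous, the limit is invariant. Let $(b,x^-)$ have this limit law, and let $x$ be the update of $x^-$. Then $(b,x)$ has the same law as $(b,x^-)$. It suffices to estimate $\mathbb E\operatorname{Ext}(x)$ and $\mathbb E\operatorname{Pol}(x)$.

With $\tau_i=1/(d_i\bar r_i)\le k$, the update reads
$$(1+\tau+u)\,x=\tau x^-+(\mathbf 1+b)\circ Wx^-,\qquad u=b\cdot Wx^-.\tag{3}$$
Here and below, products are taken agent by agent. Note that $|u|\le\varepsilon$.

An *observable* $\varphi$ assigns to each agent a bounded measurable function of $(b,x)$. Its value at $(b,x^-)$ is $\varphi^-$. It is *static* if it depends only on $b$. The bracket $\langle\cdot\rangle$ denotes expectation over $(b,x^-)$ and an independent oriented edge $(i,j)$ with law $\pi_iW_{ij}$. Functions of one agent are evaluated at $i$. Define
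$$\nabla\varphi=\varphi^i-(\varphi^-)^j,\qquad L\varphi=\varphi-W\varphi^-,$$
$$Q(\varphi)=\tfrac12\langle|\nabla\varphi|^2\rangle,\qquad \|\varphi\|_\lambda^2=\langle\lambda|\varphi|^2\rangle+Q(\varphi).$$
For static $f$, this definition of $Lf$ agrees with the earlier one, and we put $\Gamma(f)^i=\frac12\sum_jW_{ij}|f^i-f^j|^2$. Invariance, the symmetry of $\pi_iW_{ij}$ and Jensen's inequality give
$$\langle\varphi\cdot L\varphi\rangle=Q(\varphi),\qquad \langle|L\varphi|^2\rangle\le2Q(\varphi),$$
$$\langle f\cdot L\varphi\rangle=\langle\varphi\cdot Lf\rangle=\tfrac12\langle\nabla\varphi\cdot\nabla f\rangle.\tag{4}$$
For scalar $\varphi$ they also give $\langle(\varphi^i+(\varphi^-)^j)|\nabla f|^2\rangle=4\langle\varphi\,\Gamma(f)\rangle$, which we use without comment. Since $b=\lambda h+Lh$, every vector observable satisfies
$$\langle\varphi\cdot b\rangle=\langle\lambda\,\varphi\cdot h\rangle+\tfrac12\langle\nabla\varphi\cdot\nabla h\rangle.\tag{5}$$

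### C. Estimates for the linear model

Let $s\in[1,1/\varepsilon]$ be a parameter. All estimates are uniform in $s$. Define
$$G_s=(s\Lambda+L)^{-1},\quad h_s=G_sb,\quad H_s=\langle\lambda|h_s|^2\rangle,\quad e_s=s\lambda|h_s|^2+\Gamma(h_s).$$
Write $H=H_1=\langle\lambda\rangle\kappa$. Let $m_s$ and $\sigma^2$ be the functions $i\mapsto(G_sC)_{ii}$ and $i\mapsto C_{ii}$.

**Lemma 3.** *Pointwise, $\varepsilon^2\lesssim\lambda\lesssim1$ and $\sigma^2-\varepsilon\lambda\le m_s\le K\lambda$. Moreover,*
$$H/s^2\le H_s\le H,\qquad H_s\le\langle e_s\rangle\lesssim\langle\lambda\rangle,\qquad \varepsilon^4\lesssim\varepsilon^2\langle\lambda\rangle\lesssim H_s.$$

*Proof.* Self-consistency and the left side of (2) give $\lambda_i(1+\lambda_i)\ge\varepsilon^2/K^2$, so $\lambda_i\gtrsim\varepsilon^2$. The right side then gives $\lambda_i\lesssim1$. Monotonicity gives $m_s\le m_1\le K\lambda$, and (2) gives $m_s\ge\sigma^2/(1+s\lambda)\ge\sigma^2-\varepsilon\lambda$.

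The operator $\Lambda^{-1}L$ is self-adjoint and positive semidefinite for the weights $w$, and $h_s=(s+\Lambda^{-1}L)^{-1}\Lambda^{-1}b$. The spectral theorem gives $H/s^2\le H_s\le H$. Also,
$$H_s\le\langle e_s\rangle=\langle h_s\cdot b\rangle=(k-1)\langle m_s\rangle\lesssim\langle\lambda\rangle.$$

Finally, $\lambda_i\lesssim\mathbb E\,h^i\cdot b^i$ implies $\lambda_i^2\lesssim\varepsilon^2\mathbb E|h^i|^2$. Thus $\sum_iw_i\lambda_i^2\lesssim\varepsilon^2\kappa\lesssim\varepsilon^2$. By Markov's inequality, agents of total weight at least $1/2$ have $\lambda_i\lesssim\varepsilon$. Since $G_s$ and $C$ have nonnegative entries, these agents satisfy
$$\mathbb E|h_s^i|^2\ge C_{ii}/(1+s\lambda_i)^2\gtrsim\varepsilon^2.$$
Hence $H_s\gtrsim\varepsilon^2\langle\lambda\rangle$. ∎

The next lemma replaces a product of biases by its mean. The observable multiplying the product may depend on the biases in any way.

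**Lemma 4.** *Let $B=I$ or $B=G_s$. Fix options $\ell,\ell'$ and put $Z^i=(Bb)^i_\ell\,b^i_{\ell'}-(BC)_{ii}\Pi_{\ell\ell'}$. Every scalar observable satisfies*
$$|\langle\varphi Z\rangle|\lesssim\sqrt{H_s}\,\|\varphi\|_\lambda.$$

*Proof.* Write $Z=(\Lambda+L)GZ$. By (4) and Cauchy–Schwarz, $|\langle\varphi Z\rangle|\le\|\varphi\|_\lambda\langle Z\,GZ\rangle^{1/2}$.

Let $\xi,\xi'$ be independent centered Gaussian vectors with covariance $C$. Put $Y=(B\xi)\xi'$ and $Y'=(B\xi')\xi$, which have the same law. Since $B$ has nonnegative entries, item 3 of Assumption 1 gives
$$\mathbb EZ^iZ^j\le K\sum_{a,c}B_{ia}B_{jc}(C_{ac}C_{ij}+C_{aj}C_{ci})=K\,\mathbb E\,Y^i\big(Y^j+(Y')^j\big).$$
Sum this against $\pi_iG_{ij}\ge0$, and apply Cauchy–Schwarz to the positive definite form given by $G$. With $\Sigma=BCB^\top$, we obtain
$$\langle Z\,GZ\rangle\le2K\sum_{i,j}\pi_iG_{ij}\,\mathbb EY^iY^j=2K\sum_{i,j}\pi_iG_{ij}C_{ij}\Sigma_{ij}.$$
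The array $\pi_iG_{ij}C_{ij}$ is symmetric and nonnegative. By self-consistency, its row sums are at most $K\pi_i\lambda_i$. Since $\Sigma_{ij}\le(\Sigma_{ii}+\Sigma_{jj})/2$, the last sum is $O(\langle\lambda|Bb|^2\rangle)$. This is $O(H_s)$ for both choices of $B$, by Lemma 3. ∎

Define $S(\varphi,\varphi')=\sum_\ell\langle b_\ell\varphi_\ell\varphi'_\ell\rangle$. The diagonal of $\Pi$ is constant, so for every vector observable $\varphi\perp\mathbf 1$, Lemma 4 gives
$$|S(h_s,\varphi)|+|S(b,\varphi)|\lesssim\sqrt{H_s}\,\|\varphi\|_\lambda.\tag{6}$$

**Lemma 5.** *For every scalar observable $\varphi\ge0$ and all $s,s'\in[1,1/\varepsilon]$,*
$$\langle\varphi e_s\rangle\lesssim\langle\lambda\varphi\rangle+\sqrt{H_s}\,\|\varphi\|_\lambda,\qquad \langle|h_s|^2e_{s'}\rangle\lesssim\sqrt{HH_s}.$$

*Proof.* Taking the scalar product of $(s\Lambda+L)h_s=b$ with $h_s$ gives the pointwise identity $e_s+\frac12L|h_s|^2=h_s\cdot b$. Lemmas 3 and 4 then yield
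$$\langle\varphi e_s\rangle+\tfrac12\langle\varphi\,L|h_s|^2\rangle\lesssim\langle\lambda\varphi\rangle+\sqrt{H_s}\,\|\varphi\|_\lambda.$$
For $\varphi=|h_s|^2$, the left side is at least $\frac12\|\varphi\|_\lambda^2$. Hence $\||h_s|^2\|_\lambda\lesssim\sqrt{H_s}$. By (4), the second term on the left is therefore $O(\sqrt{H_s}\|\varphi\|_\lambda)$ for every $\varphi$. This proves the first bound. Applying it with parameter $s'$ and $\varphi=|h_s|^2$ proves the second. ∎

### D. A lower bound on the normalization

Put $c_0=1/(4k+4)$ and $U=\langle u-c_0u^2\rangle$. The following lemma is the only place where positivity of the initial state is used.

**Lemma 6.** *Let $f$ be static with entries in $[1/2,3/2]$, and let $\nu=\sum_\ell f_\ell^2/(1+b_\ell)$. Then*
$$U\ge\langle\log(f^i\cdot f^j)\rangle-\langle\log\nu\rangle.$$

*Proof.* Fix a realization of the biases and its trajectory. Let $u(t)=b\cdot Wx(t)$ and $a=1+\tau$. Let $\hat x$ and $a+\hat u$ be the entrywise geometric means of $x(t)$ and $a+u(t)$ over $0\le t<T$. The geometric mean of $x(t+1)$ is at most $\beta_T\hat x$, where $\beta_T=\max_{i,\ell}x^i_\ell(0)^{-1/T}\to1$.

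By Hölder's inequality, the geometric mean of a sum is at least the sum of the geometric means. Thus (3) gives
$$q\,\hat x_\ell\ge(1+b_\ell)W\hat x_\ell,\qquad q=(a+\hat u)\beta_T-\tau=1+\hat u+o(1).$$
Multiply by $\pi f_\ell^2/(q\nu(1+b_\ell)\hat x_\ell)$ and sum over agents and options. Pairing the two orientations of each edge, we get
$$1\ge\sum_{i,j,\ell}\pi_iW_{ij}\frac{(f^i_\ell)^2\,\hat x^j_\ell}{q^i\nu^i\,\hat x^i_\ell}\ge\sum_{i,j}\pi_iW_{ij}\frac{f^i\cdot f^j}{\sqrt{q^i\nu^iq^j\nu^j}}.$$
Jensen's inequality now gives
$$\sum_i\pi_i\log q^i\ge\sum_{i,j}\pi_iW_{ij}\log(f^i\cdot f^j)-\sum_i\pi_i\log\nu^i.$$
Since $1\le a\le k+1$ and $\log(1+v)\le v-v^2/4$ for $|v|\le1/2$,
$$\log(1+\hat u)\le a\log(1+\hat u/a)=\frac1T\sum_{t<T}a\log\Big(1+\frac{u(t)}a\Big)\le\frac1T\sum_{t<T}\big(u(t)-c_0u(t)^2\big).$$
Let $T\to\infty$ along the chosen subsequence. The last averages are uniformly bounded, so Fatou's lemma gives the claim. ∎

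Set $g=h_s-b$ and $P_s=\langle g\cdot b\rangle+S(g,h-b)$. The number $P_s$ is the leading term that will cancel.

**Proposition 7.** *There is $c_1>0$, depending only on $k$ and $K$, such that*
$$kU\ge P_s+\tfrac s2H_s+c_1H-O(H_s).$$

*Proof.* For $\theta\in[0,1/2]$, let $\psi=(1-\theta)h_s+\theta h$. Note that $\lambda|\psi|^2+\Gamma(\psi)\le e_s+e_1$. By Lemmas 3 and 5,
$$\mathcal R:=\big\langle(\varepsilon^2+|\psi|^2)(\varepsilon^2+e_s+e_1)\big\rangle\lesssim\theta^2H+\sqrt{HH_s}.$$

Let $\omega^i$ be the projection of $\psi^i$ onto the Euclidean ball of radius $1/2$. We apply Lemma 6 with $f=\mathbf 1+\omega$. Since $\omega\perp\mathbf 1$, we have $A:=|f|^2=k+|\omega|^2$. Also $|\nabla\omega|\le\min\{1,|\nabla\psi|\}$, and
$$f^i\cdot f^j=\tfrac12(A^i+A^j)-\tfrac12|\nabla\omega|^2\ge\sqrt{A^iA^j}\Big(1-\frac{|\nabla\omega|^2}{2k}\Big).$$
As $\langle|\nabla\psi|^4\rangle\lesssim\langle|\psi|^2\Gamma(\psi)\rangle\le\mathcal R$, it follows that
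$$\langle\log(f^i\cdot f^j)\rangle\ge\langle\log A\rangle-Q(\psi)/k-O(\mathcal R).$$

Next, $\log A-\log\nu\ge(A-\nu)/A$, and $\nu=k+\sum_\ell(\omega_\ell-b_\ell)^2/(1+b_\ell)$. Use the expansions
$$(1+b_\ell)^{-1}=1-b_\ell+O(\varepsilon^2),\qquad k/A=1+O(|\psi|^2),\qquad \omega=\psi+O(|\psi|^2).$$
Keeping the terms linear in $b$ exactly, we find
$$k\,\frac{A-\nu}A=2\psi\cdot b-|b|^2+\sum_\ell b_\ell(\psi_\ell-b_\ell)^2+F(\psi)\cdot b+O\big(\varepsilon^2(\varepsilon^2+|\psi|^2)\big),$$
where $F(\psi)=k(2\omega+\omega\circ\omega)/A-2\psi-\psi\circ\psi$. The function $F$ is locally Lipschitz. Considering $|\psi|\le1/2$ and $|\psi|>1/2$ separately shows that $|F(\psi)|\lesssim|\psi|^3$ and that its derivative is $O(|\psi|^2)$. Thus (5) gives $\langle F(\psi)\cdot b\rangle=O(\mathcal R)$. Writing $J(\psi)=2\langle\psi\cdot b\rangle-Q(\psi)$, we have shown that
$$kU\ge J(\psi)-\langle|b|^2\rangle+S(\psi-b,\psi-b)-O(\mathcal R).\tag{7}$$

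Let $\delta=h-h_s$ and $H'=H+\|\delta\|_\lambda^2$. From $(\Lambda+L)\delta=(s-1)\lambda h_s$ we get
$$\langle\delta\cdot b\rangle=\langle(\Lambda+L)\delta\cdot(\delta+h_s)\rangle=\|\delta\|_\lambda^2+(s-1)H_s.$$
Therefore $J(h)=\langle h\cdot b\rangle+H\ge\langle h_s\cdot b\rangle+H'$, while $J(h_s)=\langle h_s\cdot b\rangle+sH_s$. By concavity,
$$J(\psi)\ge\langle h_s\cdot b\rangle+\tfrac s2H_s+\theta H'.$$
Since $\psi-b=g+\theta\delta$ and $h-b=g+\delta$, estimate (6) gives
$$S(\psi-b,\psi-b)-S(g,h-b)=(2\theta-1)S(g,\delta)+\theta^2S(\delta,\delta)=O\big(\sqrt{H'H_s}+\theta^2H'\big).$$
Inserting these bounds in (7),
$$kU\ge P_s+\tfrac s2H_s+\theta H'-O(\theta^2H')-O\big(\sqrt{H'H_s}\big).$$
Fix $\theta>0$ so small that the first error is at most $\theta H'/4$. The second is at most $\theta H'/4+O(H_s)$. The claim follows with $c_1=\theta/2$. ∎

### E. An upper bound on the normalization

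Put
$$z=x-p,\qquad y=z-h/k,\qquad D=\langle\lambda|z|^2\rangle,\qquad X=H+D.$$
Then $D=\langle\lambda\rangle\,\mathbb E\operatorname{Ext}(x)$. The vectors $z$ and $y$ are orthogonal to $\mathbf 1$. Since $|z|\le1$, Lemma 3 gives $X\lesssim\langle\lambda\rangle$.

Substituting $Wx^-=p+z-Lz$ in (3) gives $u=b\cdot(z-Lz)$ and
$$\tau(z-z^-)+Lz=b/k+\Pi\big(b\circ(z-Lz)\big)-uz.$$
We have $Lz=b/k+\zeta$, where $\zeta=Ly-\lambda h/k$. Hence
$$\tau(z-z^-)+Lz=\frac bk+\Pi\Big(b\circ\Big(y+\frac{h-b}k\Big)\Big)-(b\cdot z)z+\eta,\tag{8}$$
with $\eta=(b\cdot Lz)z-\Pi(b\circ\zeta)$. Pointwise, $|\eta|\lesssim\varepsilon(|\zeta|+\varepsilon|z|)$. By Lemma 3,
$$\langle|\zeta|^2\rangle+\varepsilon^{-2}\langle|\eta|^2\rangle\lesssim X+Q(y).\tag{9}$$

**Lemma 8.** *We have $\|y\|_\lambda^2+\|zz^\top\|_\lambda^2\lesssim X$.*

*Proof.* Write $Q=Q(y)$, $v=|z|+|h|$ and $\mathcal B=\langle v^2e_1\rangle$. Clearly $\|y\|_\lambda^2\lesssim X+Q$. From $|z|\le1$ and $|\nabla z|\le|\nabla y|+|\nabla h|$ we get
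$$\|zz^\top\|_\lambda^2\lesssim X+Q+\mathcal B.\tag{10}$$
Both parts of Lemma 5, with $s=s'=1$ and $\varphi=|z|^2$, give $\mathcal B\lesssim X+\sqrt{X(X+Q+\mathcal B)}$. Therefore
$$\mathcal B\lesssim X+\sqrt{XQ}.\tag{11}$$

Take the scalar product of (8) with $y$ and average. By invariance,
$$\langle\tau\,y\cdot(z-z^-)\rangle=\tfrac12\langle\tau|y-y^-|^2\rangle\ge0.$$
With $\Phi=y\circ y-(y\cdot z)z$, we obtain
$$Q\le\tfrac1k\langle\lambda\,y\cdot h\rangle+\tfrac1kS(h-b,y)+\langle y\cdot\eta\rangle+\langle\Phi\cdot b\rangle.$$
The first three terms are $O(\sqrt{X(X+Q)})$, by (6), (9) and $\varepsilon^2\lesssim\lambda$.

For the last term, let $\bar v=v^i+(v^-)^j$. Since $|y|\le v$ and $|z|\le\min\{1,v\}$,
$$|\Phi|\lesssim v^2,\qquad|\nabla\Phi|\lesssim\bar v|\nabla y|+\bar v^2|\nabla h|.$$
Using (5) and $|h|\le1+|h|^2$, we find $|\langle\Phi\cdot b\rangle|\lesssim X+\mathcal B+\sqrt{\mathcal BQ}$. Thus $Q\lesssim X+\mathcal B$. Together with (11), this gives $Q+\mathcal B\lesssim X$, and (10) completes the proof. ∎

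**Proposition 9.** *With $c_2=c_0/2$,*
$$U\le\frac{P_s}k+s\langle\lambda\,h_s\cdot z\rangle-\big\langle(c_2m_s-\varepsilon\lambda)|z|^2\big\rangle+O\big(\sqrt{XH_s}\big).$$

*Proof.* Since $Wb=s\lambda h_s+Lg$, invariance and (4) give
$$\langle u\rangle=\langle Wb\cdot z\rangle=s\langle\lambda\,h_s\cdot z\rangle+\langle g\cdot Lz\rangle.$$
Take the scalar product of (8) with $g$ and average. The time difference vanishes because $g$ is static, so
$$\langle g\cdot Lz\rangle=P_s/k+S(g,y)-\langle(g\cdot z)(b\cdot z)\rangle+\langle g\cdot\eta\rangle.$$
The second and fourth terms are $O(\sqrt{XH_s})$. This follows from (6), (9), Lemma 8 and $\varepsilon^2\langle|g|^2\rangle\lesssim H_s$. Applying Lemmas 4 and 8 to the entries of $zz^\top$ gives
$$\langle(g\cdot z)(b\cdot z)\rangle=\langle(m_s-\sigma^2)|z|^2\rangle+O\big(\sqrt{XH_s}\big),$$
$$\langle(b\cdot z)^2\rangle=\langle\sigma^2|z|^2\rangle+O\big(\sqrt{XH_s}\big).$$
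Furthermore $u^2\ge\frac12(b\cdot z)^2-(b\cdot Lz)^2$. By (9) and Lemmas 3 and 8,
$$\langle(b\cdot Lz)^2\rangle\lesssim\varepsilon^4+\varepsilon^2X\lesssim H_s\le\sqrt{XH_s}.$$
Collecting terms, the coefficient of $-|z|^2$ in the bound on $U$ is
$$m_s-\sigma^2+c_2\sigma^2=c_2m_s+(1-c_2)(m_s-\sigma^2).$$
By Lemma 3, this is at least $c_2m_s-\varepsilon\lambda$. ∎

### F. Proof of Theorem 2

Propositions 7 and 9 give, uniformly in $s\in[1,1/\varepsilon]$,
$$k\big\langle(c_2m_s-\varepsilon\lambda)|z|^2\big\rangle+\tfrac s2H_s+c_1H\le ks\langle\lambda\,h_s\cdot z\rangle+O\big(\sqrt{XH_s}\big).\tag{12}$$

*Upper bounds.* Take $s=1$ and $\varepsilon_0\le c_2/(2K)$. Since $m_1\ge\lambda/K$, inequality (12) gives $D\lesssim\sqrt{H(H+D)}$. Hence $D\lesssim H$, that is,
$$\mathbb E\operatorname{Pol}(x)\le\mathbb E\operatorname{Ext}(x)\lesssim\kappa.$$

*Lower bounds.* We now know that $X\lesssim H$. Decrease $\varepsilon_0$ so that $k\varepsilon D\le c_1H/2$. The error in (12) is at most $c_1H/2+c_3H_s$, where $c_3\ge1$ depends only on $k$ and $K$. Choose $s=4c_3$ and require $\varepsilon_0\le1/s$. Since $m_s\ge0$, we obtain
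$$H_s\le4k\langle\lambda\,h_s\cdot z\rangle.$$
As $H_s\ge H/s^2$, division by $\langle\lambda\rangle$ gives
$$\kappa\lesssim\mathbb E\sum_iw_i\,h_s^i\cdot z^i.\tag{13}$$
By Cauchy–Schwarz, the right side is at most $\sqrt{\kappa\,\mathbb E\operatorname{Ext}(x)}$. This proves (i).

For (ii), split $z^i$ in (13) into its weighted mean and the deviation from that mean. Summing $(s\Lambda+L)h_s=b$ against $\pi$ shows that $\sum_iw_ih_s^i=s^{-1}\sum_iw_ih^i$. Therefore
$$\kappa\lesssim\sqrt{\kappa\,\mathbb E\operatorname{Pol}(x)}+\sqrt{\kappa_0\,\mathbb E\operatorname{Ext}(x)}.$$
By (i), the last term can be absorbed in the left side when $\kappa_0\le c\kappa$ with $c$ small enough. Thus $\mathbb E\operatorname{Pol}(x)\gtrsim\kappa$. ∎

## IV. Examples

In this section, initial opinions have positive entries, $\varepsilon$ is sufficiently small, and $\operatorname{Pol}_\infty$ denotes any long-run value of $\operatorname{Pol}$. The symbol $\asymp$ denotes two-sided bounds with constants independent of $\varepsilon$ and of the sizes $N$ and $M$ below.

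Suppose that a transitive group of graph automorphisms preserves $C$. Then $\lambda$ can be taken constant, and $\operatorname{Pol}$ is the ordinary variance of opinions. Let $\gamma(t)=(W^tC)_{ii}$, which measures the correlation of the biases at the two ends of a $t$-step random walk. Expanding $G$ and $G^2$ gives
$$\lambda=\sum_{t\ge0}\frac{\gamma(t)}{(1+\lambda)^{t+1}},\qquad \kappa=(k-1)\sum_{t\ge0}\frac{(t+1)\gamma(t)}{(1+\lambda)^{t+2}}.\tag{14}$$
The first equation has a unique positive solution, since its right side is decreasing. By (2), it satisfies $\varepsilon^2\lesssim\lambda\le\varepsilon$.

### A. Lattices and Spatial Correlation

**Corollary 10.** *Let $\mathcal G$ be the torus $(\mathbb Z/N\mathbb Z)^d$. Consider either of the following cases:*

*(a) the biases are independent, in which case we set $\alpha=d$;*

*(b) the biases are translation invariant, satisfy Assumption 1 with fixed $K$, and have $C_{ij}\asymp\varepsilon^2(1+\operatorname{dist}(i,j))^{-\alpha}$ for a fixed $\alpha\in(0,d)$.*

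*For $N$ sufficiently large, depending on $\varepsilon$,*
$$\operatorname{Pol}_\infty\asymp\begin{cases}1,&\alpha<2,\\ 1/\log(1/\varepsilon),&\alpha=2,\\ \varepsilon^{\alpha-2},&2<\alpha<4,\\ \varepsilon^2\log(1/\varepsilon),&\alpha=4,\\ \varepsilon^2,&\alpha>4.\end{cases}$$

*Proof.* Let $t<N/2$. In case (a), the local limit theorem gives $\gamma(t)\asymp\varepsilon^2(1+t)^{-\alpha/2}$ for even $t$, and $\gamma(t)=0$ for odd $t$. In case (b), the same two-sided bound holds for both parities. Indeed, the walk is within distance $O(\sqrt t)$ of its start with probability at least $1/2$, and each site has probability $O((1+t)^{-d/2})$.

For fixed $\varepsilon$, the terms with $t\ge N/2$ in (14) have vanishing sum as $N\to\infty$. Also $\kappa_0\to0$. The first equation in (14) gives
$$\lambda\asymp\varepsilon^2\lambda^{\alpha/2-1},\qquad\lambda\asymp\varepsilon^2\log(1/\lambda),\qquad\lambda\asymp\varepsilon^2$$
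for $\alpha<2$, $\alpha=2$ and $\alpha>2$, respectively. The second gives
$$\kappa\asymp\varepsilon^2\lambda^{\alpha/2-2},\qquad\kappa\asymp\varepsilon^2\log(1/\lambda),\qquad\kappa\asymp\varepsilon^2$$
for $\alpha<4$, $\alpha=4$ and $\alpha>4$. Substitute and apply Theorem 2. ∎

Random placement thus fails to mediate on a long ring, however weak the biases are. On the square lattice it mediates only at a logarithmic rate. The next example shows that every exponent in case (b) occurs.

**Example 3.** Put $\rho_{ij}=(1+\operatorname{dist}(i,j))^{-\alpha}$. This matrix is positive semidefinite, because the torus metric embeds isometrically in $\ell^1$ and $(1+t)^{-\alpha}$ is a mixture of decreasing exponentials. Let $\xi$ be the entrywise sine of a centered Gaussian vector with covariance $\rho$. Then $\mathbb E\xi^i\xi^j=e^{-1}\sinh\rho_{ij}$. For four agents labeled $1,\dots,4$, not necessarily distinct, expanding the sines into exponentials gives
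$$\mathbb E\xi^1\xi^2\xi^3\xi^4=e^{-2}\sum_F(-1)^{|F|}\prod_{ij\in F}\sinh\rho_{ij}\prod_{ij\notin F}\cosh\rho_{ij}.$$
Here $F$ ranges over the subgraphs of $K_4$ with all four degrees odd: three matchings, four stars and $K_4$ itself.

The stars contribute negatively. The matching $\{12,34\}$ exceeds $\mathbb E\xi^1\xi^2\,\mathbb E\xi^3\xi^4$ by at most a constant times
$$\rho_{12}\rho_{34}(\rho_{13}^2+\rho_{14}^2+\rho_{23}^2+\rho_{24}^2).$$
The triangle inequality gives $\rho_{12}\rho_{13}\rho_{34}\le\rho_{24}$ and its analogues. So this excess is $O(\rho_{13}\rho_{24}+\rho_{14}\rho_{23})$, as are the three remaining terms.

Now take independent copies $\xi_1,\dots,\xi_k$ and set $b^i=\varepsilon k^{-1/2}\Pi(\xi^i_1,\dots,\xi^i_k)^\top$. Expand the covariance in item 3 of Assumption 1. Terms involving a single copy have nonnegative coefficients and obey the bound just proved. All other terms vanish or are bounded multiples of $C_{ac}C_{ij}$ or $C_{aj}C_{ci}$. Hence Assumption 1 holds with $K$ depending only on $k$.

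### B. Communities

Let $\mathcal G$ be the Cartesian product of a complete graph on $M\ge2$ agents with a vertex-transitive graph on $N$ nodes. Assume that the second factor has fixed degree and a spectral gap bounded away from zero. The copies of the complete graph are the communities.

**Corollary 11.** *Assign biases as in Example 1, and let $N$ be sufficiently large, depending on $M$ and $\varepsilon$. If each community shares one favorite, then*
$$\operatorname{Pol}_\infty\asymp\min\{1,\varepsilon^2M^2\}.$$
*If the biases are independent, then*
$$\operatorname{Pol}_\infty\asymp\varepsilon^2+\frac{\varepsilon^2M}{(1+\varepsilon^2M)^2}.$$

*Proof.* By transitivity, $\lambda=\operatorname{tr}(GC)/n$ and $\kappa=(k-1)\operatorname{tr}(G^2C)/n$. On the $N$-dimensional space of functions that are constant on communities, $L$ has one zero eigenvalue, and the others are of order $1/M$. On the orthogonal complement, its eigenvalues are of order one. The contribution of the zero eigenvalue vanishes as $N\to\infty$, and so does $\kappa_0$.

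For shared favorites, $C$ is $\varepsilon^2M/k$ times the projection onto the first space. Thus $\lambda\asymp\varepsilon^2/(\lambda+1/M)$, which implies $\lambda+1/M\asymp\varepsilon+1/M$. Hence $\kappa\asymp\varepsilon^2/(\varepsilon+1/M)^2$.

For independent biases, $C=\varepsilon^2I/k$. Thus $\lambda\asymp\varepsilon^2\big(1+(1+M\lambda)^{-1}\big)\asymp\varepsilon^2$ and $\kappa\asymp\varepsilon^2\big(1+M(1+M\lambda)^{-2}\big)$. Apply Theorem 2. ∎

For $M\ge\varepsilon^{-4}$, the same network and the same distribution of individual biases give polarization of order one or of order $\varepsilon^2$, depending only on the correlation. This is the contrast seen numerically in [3], here for weak balanced biases. The corollary also shows an exception. Communities of size $M\asymp\varepsilon^{-2}$ polarize even under independent biases, because their chance imbalances are comparable to both the restoring force and the outside influence.

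### C. Well-Connected Networks

Symmetry of the graph is not needed to evaluate $\kappa$. Suppose that the biases are independent and that the nonzero eigenvalues of $L$ are at least a fixed $\mu>0$. Take $\lambda_i=\varepsilon^2$. The spectral theorem gives
$$\tfrac12\le G_{ii}\le\pi_i\varepsilon^{-2}+\mu^{-1},\qquad \tfrac14\le(G^2)_{ii}\le\pi_i\varepsilon^{-4}+\mu^{-2}.$$
If $\max_i\pi_i\le\varepsilon^4$, then $\lambda$ is self-consistent with $K$ depending only on $k$ and $\mu$, and
$$\kappa\asymp\varepsilon^2\sum_i\pi_i(G^2)_{ii}\asymp\varepsilon^2,\qquad \kappa_0\le\varepsilon^{-2}\max_i\pi_i.$$
Hence the degree-weighted variance satisfies $\operatorname{Pol}_\infty\asymp\varepsilon^2$ once $\max_i\pi_i$ is small enough.

## V. Conclusions

Under Assumption 1 and for weak biases, a single linear model determines the order of the long-run extremity of opinions in (1), on every connected graph and from every interior initial state. It also determines the order of polarization when the population average of the biases is small. On lattices, the boundary between polarization and mediation lies at dimension two for independent biases, and at decay exponent two for long-range correlations.

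Several questions remain. Theorem 2 does not cover strong biases or a population with a majority favorite, both of which occur in the simulation of [3]. It bounds expected time averages and does not decide whether trajectories converge. Finally, it would be interesting to know whether, as $\kappa\to0$, a suitably scaled Friedkin–Johnsen equilibrium approximates the individual opinions. This would give exact constants.
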